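# The Worst-Case Variance Cost of Keeping Observations Out of Bag in GLS Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

Out-of-bag prediction intervals need trees that ignore part of the data, whereas generalized least squares (GLS) forests gain efficiency by combining dependent responses. When whitened contrasts are resampled, a response labelled out-of-bag usually still enters the tree. We determine the cost of excluding it, for leaf estimation on a fixed partition with i.i.d. covariates and Gaussian errors whose covariance eigenvalues are bounded away from zero and infinity. Suppose each tree has bounded weights and must ignore a fraction $r$ of the responses. The best asymptotic variance factor that can be guaranteed from the eigenvalue distribution $\mu$ is exactly

$$\min\Big\{\int\gamma\,w(\gamma)^2\,d\mu(\gamma):\ w\ge0,\ \int w\,d\mu=1,\ \int\sqrt w\,d\mu\ge\sqrt r\Big\}.$$

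At the bootstrap fraction $r=1/e$, full efficiency can therefore be guaranteed up to a condition number of about 76.7, and no further. The positive half is an existence result that uses designed hold-out sets. With ordinary bootstrap samples, the lower bound is approached by stationary autoregressions, and in the worst case an autoregression of order $q$ needs $e^{\Theta(q)}$ trees to come within a constant factor of GLS. The lower bounds do not impose diagonal dominance on the precision matrix.

## 1 Introduction

Each tree of a random forest is fitted without about a third of the responses, so the forest supplies its own test errors. Zhang *et al.* [23] turned these out-of-bag errors into prediction intervals, and Lu and Hardin [16] localized them with forest weights. Kim *et al.* [14] obtained a finite-sample guarantee from the same exclusion property. For dependent data, Saha *et al.* [21] introduced RF-GLS, which whitens the responses and resamples the resulting contrasts. Jun, Nettleton and Zhu [13] combined RF-GLS with weighted out-of-bag errors, aiming at GLS efficiency without a separate calibration set. More recently, Sen and Saha [22] applied sequential whitening to conformal calibration residuals.

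The two ingredients of [13] conflict. A contrast involves several responses, so omitting the $i$th contrast does not remove the $i$th response. With $q+1$ nonzero coefficients in each row of the Cholesky factor, a response is absent from a tree with limiting probability $e^{-(q+1)}$, although it is labelled out-of-bag with probability $e^{-1}$. This does not by itself contradict an asymptotic consistency theorem. It does raise the question of how far the method can be improved: can its trees really exclude their out-of-bag responses and still average to an efficient estimator?

The closest earlier results concern sums of positive semidefinite matrices with zero rows. Boman *et al.* [8] related such decompositions to diagonal dominance. Blekherman *et al.* [6, 7] studied the dual cones through approximation bounds and hyperbolic polynomials. Johnston *et al.* [11] derived eigenvalue conditions for a decomposition to exist. For circulant matrices and a single zero row, Johnston, Russo and Sikora [12] found an exact criterion involving square roots of eigenvalues. A determinantal identity of Mutný *et al.* [18] gives an unbiased resampling of a precision matrix $Q$ that omits an expected fraction approaching $\operatorname{tr}Q/(n\|Q\|)$. For condition number $\kappa$, that fraction can be as small as $1/\kappa$. LeJeune *et al.* [15] used free probability to analyze particular sketched inverses. To our knowledge, the optimal variance over all schemes that omit a positive fraction of the data has not been determined.

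We find this variance in the worst case over covariance matrices with a given spectrum. In particular, the fraction that can always be omitted at no cost is $4\sqrt\kappa/(1+\sqrt\kappa)^2$. The upper bound uses the interlacing method of Marcus *et al.* [17] and Ravichandran [20], and the lower bound uses free compression [19]. A square-root functional also appears, as a regularizer, in the sparsification method of Allen-Zhu *et al.* [1].

Section 2 formulates the problem and states the results. Section 3 evaluates the formulas in two examples, and Section 4 discusses their scope. Assumptions and proofs are in Appendix A.1.

## 2 Methods

### 2.1 GLS Forests with Held-Out Responses

Let $Y_i=m(X_i)+\epsilon_i$ for $i=1,\dots,n$, where $\epsilon\sim N(0,\Gamma)$. For an $n\times n$ matrix $M$, write $\tau(M)=\operatorname{tr}M/n$ and $\|M\|_\tau^2=\tau(M^TM)$. The operator norm is $\|M\|$, and $M_{SS}$ is the principal submatrix on $S$. We call $M$ *supported on* $S$ if its rows and columns outside $S$ vanish.

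A quadratic loss $(Y-f)^TW(Y-f)$ ignores $Y_i$ exactly when row $i$ of $W$ is zero. We then say that $Y_i$ is *held out*. Rescaling $W$ does not change the fit, so we always take $\tau(W)=1$.

> **Algorithm 1: GLS forest with held-out responses**
>
> **Input:** responses $Y$, a partition of the covariate space, and in-bag sets $S_1,\dots,S_B$.
>
> **Procedure:** for $b=1,\dots,B$,
> 1. choose a positive semidefinite $W_b$ supported on $S_b$, with $\tau(W_b)=1$;
> 2. let $\hat m_b$ minimize $(Y-f)^TW_b(Y-f)$ over functions $f$ that are constant on the leaves.
>
> **Output:** $\hat m=B^{-1}\sum_b\hat m_b$.

The forest *holds out a fraction $r$* if $|S_b|\le(1-r)n$ for every $b$. Its *variance factor* is

$$\mathcal V=\tau(\bar W\Gamma\bar W),\qquad \bar W=\frac1B\sum_{b=1}^BW_b .$$

The name is justified by Lemma A.1. Under conditions on the errors (Assumption A), the partition (Assumption B) and the size of the weights (Assumption C), estimated differences between leaves are asymptotically normal with covariance $n^{-1}\mathcal V\,\Sigma^{-1}$. The matrix $\Sigma$ depends only on the leaf probabilities. A forest satisfying Assumption C is called *regular*.

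Let $\mu$ be the limiting eigenvalue distribution of $\Gamma$. The choices $\bar W=I$ and $\bar W\propto\Gamma^{-1}$ give the limits

$$V_{OLS}=\int\gamma\,d\mu,\qquad V_{GLS}=\Big(\int\gamma^{-1}d\mu\Big)^{-1}.$$

RF-GLS uses weights proportional to $L^TD_bL$, where $\Gamma^{-1}=L^TL$ and $D_b$ is the diagonal matrix of bootstrap counts. These matrices have mean $\Gamma^{-1}$. However, row $i$ vanishes only if every contrast containing $Y_i$ has count zero.

If $Q=\Gamma^{-1}$ is diagonally dominant, as in Assumption 3 of [13], there is an easy repair. Following [8], write

$$Q=\sum_{i<j}|Q_{ij}|(e_i\pm e_j)(e_i\pm e_j)^T+\sum_id_ie_ie_i^T,\qquad d_i\ge0 .$$

Keep the terms whose indices are all in the bootstrap sample, and divide each by its inclusion probability. The result is positive semidefinite, is supported on the sample, has mean $Q$, and is at most a constant multiple of $Q$. The rest of the paper concerns what is possible without diagonal dominance.

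### 2.2 The Optimal Trade-Off

For $0<r<1$, define

$$V_r(\mu)=\min\Big\{\int\gamma\,w(\gamma)^2\,d\mu:\ w\ge0,\ \int w\,d\mu=1,\ \int\sqrt w\,d\mu\ge\sqrt r\Big\}.\tag{1}$$

Without the last constraint, this is the Gauss–Markov problem. The next theorem shows that this one constraint accounts for the whole worst-case cost of holding out responses.

**Theorem 2.1** *Let $\mu$ be a probability measure on a compact interval $J\subset(0,\infty)$, and let $0<r<1$.*

*(a) For every covariance sequence satisfying Assumption A and every $\varepsilon>0$, there is a regular forest that holds out a fraction $r$ and satisfies*
$$\limsup_{n\to\infty}\mathcal V\le V_r(\mu)+\varepsilon .$$
*The number of trees and the norms $\|W_b\|$ are bounded in terms of $J,\mu,r,\varepsilon$ alone. Every response is held out of at least one tree.*

*(b) There is a covariance sequence satisfying Assumption A for which every regular forest that holds out a fraction $r$ satisfies*
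$$\liminf_{n\to\infty}\mathcal V\ge V_r(\mu).$$

*In both parts, the sets $S_b$ and the weights $W_b$ may depend on $\Gamma$.*

**Corollary 2.2** *The value $V_r(\mu)$ has the following properties.*

*(a) It equals $V_{GLS}$ if and only if*
$$r\le r^*(\mu):=\frac{\big(\int\gamma^{-1/2}d\mu\big)^2}{\int\gamma^{-1}d\mu}.$$

*(b) The minimum of $r^*(\mu)$ over measures on $[1,\kappa]$ is $4\sqrt\kappa/(1+\sqrt\kappa)^2$.*

*(c) We have $V_r(\mu)\le(1-r^2)V_{GLS}+r^2V_{OLS}$. Along some sequence of measures, $V_{GLS}/V_{OLS}\to0$ and $V_r/V_{OLS}\to r^2$.*

For $r=1/e$, the critical condition number in (b) is

$$\left(\frac{1+\sqrt{1-1/e}}{1-\sqrt{1-1/e}}\right)^2\approx76.7 .$$

By (c), GLS can improve on ordinary least squares by an arbitrarily large factor while regular forests holding out a fraction $1/e$ improve on it by at most about $e^2$.

### 2.3 Ordinary Bootstrap Samples and Stationary Errors

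The example in Theorem 2.1(b) is not stationary. For ordinary bootstrap samples, stationary Gaussian autoregressions give the same bound. They satisfy the mixing and banded Cholesky conditions of [13] (Assumptions 1 and 2 there). We normalize a spectral density $f$ on $[-\frac12,\frac12]$ so that its integral is the variance. By Szegő's theorem, the limiting eigenvalue distribution is the distribution of $f$ under Lebesgue measure.

In the next two theorems, $S_1,\dots,S_B$ are the sets of distinct indices in independent bootstrap samples of size $n$.

**Theorem 2.3** *Fix $\mu$ and $J$ as above, $K\ge1$ and $\varepsilon>0$. There is a stationary Gaussian autoregression with the following properties. Its spectral density takes values in $J$ and has a distribution within Lévy distance $\varepsilon$ of $\mu$. For all large $n$ and any $B$, with probability at least $1-\varepsilon$, every choice of weights in Algorithm 1 with $\max_b\tau(W_b^2)\le K$ satisfies*
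$$\mathcal V\ge V_{1/e}(\mu)-\varepsilon .$$

The order of this autoregression depends on $K$. At a fixed order, efficiency can be recovered by giving large weights to rare stretches of in-bag observations. Any method of recovering it can require exponentially many trees.

**Theorem 2.4** *Fix $q\ge1$ and $B\ge1$, and let $n\to\infty$.*

*(a) There is a stationary Gaussian autoregression of order $q$, not depending on $B$, such that with probability tending to one every choice of weights in Algorithm 1 satisfies*
$$\mathcal V\ge\frac{c\,q}{\log(2qB)}\,V_{GLS}.$$
*Here $c>0$ is an absolute constant, and no bound on the weights is assumed.*

*(b) For every stationary Gaussian autoregression of order $q$, some choice of weights gives*
$$\mathcal V\xrightarrow{p}\Big(1+\frac{(1-1/e)^{-(q+1)}-1}{B}\Big)V_{GLS}.$$

## 3 Numerical Results

Consider $\mu=\eta\delta_1+(1-\eta)\delta_\kappa$ with $\eta<r$ and $\kappa>1$. Let $u=(1-\eta)w(\kappa)$ be the share of weight on the noisier eigenspace. The objective in (1) is $(1-u)^2/\eta+\kappa u^2/(1-\eta)$, and the constraint is $\sqrt{\eta(1-u)}+\sqrt{(1-\eta)u}\ge\sqrt r$. Hence the minimizer is

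$$u=\max\Big\{\frac{1-\eta}{\kappa\eta+1-\eta},\ \Big(\sqrt{r(1-\eta)}-\sqrt{\eta(1-r)}\Big)^2\Big\}.$$

The second entry does not depend on $\kappa$. In the worst case, a fixed share of the weight must therefore stay on the noisier eigenspace, however noisy it is. Table 1 shows the effect.

**Table 1:** VARIANCE FACTORS FOR A TWO-POINT SPECTRUM. Values of the formulas above for $\eta=0.05$ and $r=1/e$.

| $\kappa$ | $r^*$ | $V_{GLS}$ | $V_{1/e}$ | $V_{OLS}$ |
|---|---|---|---|---|
| $10$ | 0.847 | 6.90 | 6.90 | 9.55 |
| $10^2$ | 0.353 | 16.81 | 16.82 | 95.05 |
| $10^3$ | 0.126 | 19.63 | 44.49 | 950.05 |
| $10^4$ | 0.071 | 19.96 | 321.2 | 9500.05 |

For an autoregression with Cholesky row $(\rho_q,\dots,\rho_0)$, the threshold is

$$r^*=\frac{\big(\int_{-1/2}^{1/2}|\sum_j\rho_je^{2\pi ij\theta}|\,d\theta\big)^2}{\sum_j\rho_j^2}\ge\frac{\max_j\rho_j^2}{\sum_j\rho_j^2}.$$

For an exponential covariance on a regular transect, $q=1$ and $r^*>1/2$. A loss at $r=1/e$ in Theorem 2.1 requires contrasts in which no single response carries a share $1/e$ of the squared norm.

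## 4 Conclusion

Holding out responses imposes a square-root constraint on the effective precision of a GLS forest. For regular forests, this constraint gives the exact worst-case variance for each spectrum bounded away from zero and infinity. It also marks how far a condition on eigenvalues alone can reconcile the two ingredients of [13].

Our statements concern leaf estimates on a fixed partition. We do not analyze adaptive splitting or claim that the intervals of [13] undercover. Theorem 2.1(a) gives no efficient algorithm, and its hold-out frequencies may differ between observations. We leave open whether ordinary bootstrap samples attain $V_{1/e}(\mu)$ for all stationary errors with weight bounds that depend only on the spectrum and the tolerance.

## A Appendix

### A.1 Theoretical Results

We give the assumptions and the published results we use, then the main proofs, and finally the lemmas.

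**Assumption A** ERROR SPECTRUM. *The errors are $N(0,\Gamma_n)$. The eigenvalues of $\Gamma_n$ lie in a fixed compact interval $J\subset(0,\infty)$, and their empirical distribution converges weakly to $\mu$.*

Nothing is assumed about the sites or the eigenvectors.

**Assumption B** FIXED PARTITION. *The covariates are i.i.d. and independent of the errors. All trees use one fixed partition into $t\ge2$ leaves of positive probability, and $m$ is constant on each leaf. The weights are independent of the covariates and the errors.*

This separates the effect of the weights from split selection and approximation bias. It is used only in Lemma A.1.

**Assumption C** REGULAR WEIGHTS. *We have $B\le n$, $\max_b\tau(W_b^2)\le K$ for a constant $K$, and $\max_b\|W_b\|=o(\sqrt n)$.*

Weights of bounded operator norm satisfy both norm conditions. The assumption prevents a tree from relying on a vanishing fraction of the available contrasts.

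**Published results.** Let $\lambda$ be a compactly supported probability measure. Its *free compression* $\lambda^{[r]}$ is the compactly supported probability measure with $R$-transform $z\mapsto R_\lambda((1-r)z)$. We write $x_j(p)$ for the $j$th largest root of a real-rooted polynomial $p$.

**(F1)** If a self-adjoint $x$ with law $\lambda$ is free from a projection $d$ of trace $1-r$, then $\varphi((dxd)^k)=(1-r)\int y^k\,d\lambda^{[r]}(y)$ for $k\ge1$, where $\varphi$ is the trace [19, Lecture 14].

**(F2)** Consider two bounded sequences of symmetric matrices with limiting eigenvalue distributions. After one is conjugated by a Haar orthogonal matrix, they are asymptotically free with respect to $\mathbb E\tau$ [9].

**(F3)** If $F$ is $\Lambda$-Lipschitz on $SO(n)$ in Frobenius norm, then $\mathbb P(F>\mathbb EF+u)\le2e^{-cnu^2/\Lambda^2}$ under Haar measure, for large $n$ and an absolute $c>0$ [3, Section 4.4].

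**(F4)** Let $p_n$ be real-rooted of degree $n$, with roots in a fixed compact set and root distribution tending to $\lambda$. If $k/n\to r\in(0,1)$, the root distribution of $p_n^{(k)}$ tends to $\lambda^{[r]}$ [4, 10].

**(F5)** Differentiation preserves interlacing. If polynomials $h_1,\dots,h_n$ of equal degree have positive leading coefficients and all interlace one polynomial, then their sum is real-rooted and $x_j(\sum_ih_i)\le\max_ix_j(h_i)$ for each $j$ [17, 20].

**[Proof of Theorem 2.1]** Lemma A.2 provides a smooth positive function $g$ and constants $\alpha_0\in\mathbb R$, $\alpha_1\ge0$ such that

$$\gamma g(\gamma)^2=\alpha_0+\frac{\alpha_1}{g(\gamma)},\qquad \int g^2d\mu=1,\qquad\int g\,d\mu\ge\sqrt r,\tag{2}$$

$$V_r(\mu)=\int\gamma g^4d\mu=\alpha_0+\alpha_1c_\mu,\qquad c_\mu:=r\Big/\!\int g\,d\mu .\tag{3}$$

**The upper bound.** Put $w_\delta=(1-\delta)g^2+\delta$ and $A=w_\delta(\Gamma)/\tau(w_\delta(\Gamma))$. For small $\delta>0$,
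$$\lim\tau(A\Gamma A)\le V_r(\mu)+\varepsilon/2 .$$
The norms $\|A\|$ are bounded. By concavity, $\lim\tau(A^{1/2})\ge\sqrt r+\delta(1-\sqrt r)$.

Apply Lemma A.4 with a small $\eta<\delta(1-\sqrt r)$. It gives a random positive semidefinite $W$ with at least $rn$ zero rows such that
$$\tau(W)=1,\qquad\|W\|\le K,\qquad\|\mathbb EW-A\|_\tau\le\eta .$$
The average of $B$ independent copies satisfies $\mathbb E\|\bar W-\mathbb EW\|_\tau^2\le K/B$. For $B\ge K/\eta^2$, some realization therefore has $\|\bar W-A\|_\tau\le2\eta$.

Append $\lceil1/r\rceil$ trees whose hold-out sets have size $\lceil rn\rceil$ and cover all indices. Give each a weight proportional to the identity on its in-bag set. For large $B$, this moves $\bar W$ by at most $\eta$. Then
$$\big|\mathcal V^{1/2}-\tau(A\Gamma A)^{1/2}\big|\le3\eta\|\Gamma\|^{1/2},$$
which proves (a) when $\eta$ is small.

**A deterministic inequality.** For symmetric $M$ and real $c$, define
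$$\Delta_c(M,S)=n^{-1/2}\|(cI-M_{SS})_+\|_F .$$
This is $n^{-1/2}$ times the Frobenius distance from $M_{SS}-cI$ to the positive semidefinite cone. It is therefore 1-Lipschitz in $M$ for $\|\cdot\|_\tau$. If $W\succeq0$ is supported on $S$, with $\tau(W)=1$ and $\tau(W^2)\le K$, then
$$\tau(WM)\ge c-\sqrt K\,\Delta_c(M,S).$$

Now expand $\|\Gamma^{1/2}(\bar W-g(\Gamma)^2)\|_\tau^2\ge0$ and use (2). This gives

$$\begin{aligned}\mathcal V&\ge2\alpha_0+2\alpha_1\tau\big(\bar Wg(\Gamma)^{-1}\big)-\tau\big(\Gamma g(\Gamma)^4\big)\\&\ge2\alpha_0+2\alpha_1c-\tau\big(\Gamma g(\Gamma)^4\big)-\frac{2\alpha_1\sqrt K}{B}\sum_b\Delta_c\big(g(\Gamma)^{-1},S_b\big).\end{aligned}\tag{4}$$

For $c=c_\mu$, the first three terms tend to $V_r(\mu)$ by (3). It remains to make the last term vanish.

**The lower bound.** Let $\lambda$ be the law of $1/g(\gamma)$ under $\mu$. Apply Lemma A.3 to the reflection of $\lambda$, at the point $z=0$. The Cauchy transform there equals $\int g\,d\mu$, so

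$$\operatorname{supp}\lambda^{[r]}\subset[c_\mu,\infty).\tag{5}$$

Take diagonal matrices $\Gamma_0$ satisfying Assumption A, and let $\Gamma=O\Gamma_0O^T$ with $O$ Haar distributed on $SO(n)$. Changing the sign of a column of $O$ leaves $\Gamma$ unchanged, so Haar measure on $O(n)$ gives the same law.

Fix $S$ of size $n-\lceil rn\rceil$, and write $\Delta(S)=\Delta_{c_\mu}(g(\Gamma)^{-1},S)$. By (F1), (F2), polynomial approximation and (5),

$$\mathbb E\Delta(S)^2\to(1-r)\int(c_\mu-y)_+^2\,d\lambda^{[r]}(y)=0 .$$

This expectation is the same for all sets of that size. As a function of $O$, $\Delta(S)$ is $Cn^{-1/2}$-Lipschitz. By (F3),
$$\mathbb P\big(\Delta(S)>\mathbb E\Delta(S)+n^{-1/4}\big)\le2e^{-c'n^{3/2}}.$$

There are at most $2^n$ sets. We can therefore fix matrices $O=O_n$ for which $\max_S\Delta(S)\to0$. Every admissible in-bag set is contained in a set of size $n-\lceil rn\rceil$, and (4) applies with these larger sets. This proves (b), simultaneously for all $K$. ∎

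**[Proof of Corollary 2.2]** (a) Without the square-root constraint, the unique minimizer is $w_0=V_{GLS}/\gamma$. It satisfies the constraint exactly when $r\le r^*$.

(b) Let $y=\gamma^{-1/2}\in[a,1]$, where $a=\kappa^{-1/2}$. Since $(y-a)(1-y)\ge0$,
$$\mathbb Ey^2\le(1+a)\mathbb Ey-a\le\frac{(1+a)^2}{4a}(\mathbb Ey)^2 .$$
This is the Kantorovich inequality. Equality holds when $\mu$ puts mass $1/(1+\sqrt\kappa)$ at $1$ and the rest at $\kappa$.

(c) The function $(1-r)w_0+r$ is feasible and has objective $(1-r^2)V_{GLS}+r^2V_{OLS}$. For sharpness, let $\mu=\eta\delta_{\eta^2}+(1-\eta)\delta_1$ with $\eta\to0$. Then $V_{GLS}\le\eta$ and $V_{OLS}\to1$. Every feasible $w$ has $\eta\sqrt{w(\eta^2)}\le\sqrt\eta$, and hence $\sqrt{w(1)}\ge\sqrt r-\sqrt\eta$. Thus $V_r\ge(1-\eta)(\sqrt r-\sqrt\eta)^4\to r^2$. ∎

In the next two proofs, $r=1/e$. The in-bag indicators of a bootstrap sample are exchangeable, and any fixed number of them converge jointly to independent Bernoulli$(1-r)$ variables. Computing means and variances shows that the frequency of any fixed local pattern converges in probability to its Bernoulli probability. This also holds jointly for a fixed number of samples.

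**[Proof of Theorem 2.3]** Keep $g,\alpha_0,\alpha_1$ from (2), and fix a small $\eta>0$. Choose a smooth 1-periodic function $F$ with values in $J$ by approximating the quantile function of $\mu$ in $L^1$. We can arrange that its distribution $\mu_F$ is within Lévy distance $\eta$ of $\mu$ and that

$$c:=r\Big/\!\int g\,d\mu_F\ge c_\mu-\eta,\qquad\int\gamma g^4d\mu_F\le V_r(\mu)+\eta .\tag{6}$$

Put $f_N(\theta)=F(N\theta^2)$ for $|\theta|\le\frac12$. This function is even and continuous on the circle.

**Fourier coefficients.** Let $H$ be smooth and 1-periodic with mean zero, and put $u(\theta)=H(N\theta^2)$. We claim that

$$\max_k|\hat u(k)|\le C_HN^{-1/2},\qquad\sum_k|\hat u(k)|\le C_HN^{1/2}.\tag{7}$$

For $u=e^{2\pi ilN\theta^2}$ with $l\ne0$, van der Corput's second-derivative bound gives $|\hat u(k)|\le C(|l|N)^{-1/2}$. To bound the sum, split it at $|k|=|l|N$. Cauchy–Schwarz, with $\|u\|_2=1$ and $\|u'\|_2\le2\pi|l|N$, bounds each part by $C(|l|N)^{1/2}$. Summing over the Fourier series of $H$ proves (7). The case $k=0$ also shows that the distribution of $f_N$ tends to $\mu_F$.

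**Asymptotic freeness.** The following count is of the type used for Fourier matrices in [2]. On $\ell^2(\mathbb Z)$, let $C_N$ be the convolution operator with symbol $u_N=1/g(f_N)$. Let $D$ be diagonal with independent Bernoulli$(1-r)$ entries, and put $\xi=D-(1-r)I$. By stationarity, $\varphi(X)=\mathbb EX_{00}$ is a trace on the algebra they generate.

Let $C_1,\dots,C_k$ be fixed polynomials in $C_N$, centered at their limiting means. Their entries obey (7). Expand $\varphi(\xi C_1\cdots\xi C_k)$ as a sum over closed walks $i_1=0,i_2,\dots,i_k$. A walk contributes only if each index occurs at least twice, so it has $v\le k/2$ distinct indices.

For each pattern of coincidences, choose a spanning tree of the walk. Sum over its $v-1$ edges with the second bound in (7), and bound the other $k-v+1$ edges with the first. The total is
$$O\big(N^{(v-1)/2-(k-v+1)/2}\big)=O(N^{-1}).$$
Every centered polynomial in $D$ is a multiple of $\xi$. Since $\varphi$ is a trace, $C_N$ and $D$ are asymptotically free as $N\to\infty$.

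**Finite samples.** Write $T_n[u]$ for the Toeplitz matrix with symbol $u$. For fixed $N$, absolute summability in (7) gives
$$\mathbb E\,n^{-1}\operatorname{tr}\big\{(T_n[u_N]_{S_1S_1})^k\big\}\to\varphi\big((DC_ND)^k\big),\qquad k\ge1 .$$
Apply (F1), polynomial approximation, and (5) with $\mu_F$ in place of $\mu$. For large $N$, we obtain
$$\limsup_n\mathbb E\Delta_c(T_n[u_N],S_1)\le\eta^2 .$$

Let $1/f$ be a Fejér mean of $1/f_N$ of high degree $q$. Then $f$ takes values in $J$ and is uniformly close to $f_N$. By the Fejér–Riesz theorem, it is the spectral density of a stationary autoregression of order at most $q$. Set $\Gamma=T_n[f]$.

For continuous $h$, we have $\|h(T_n[f])-T_n[h\circ f]\|_\tau\to0$. Indeed, for a polynomial $h$ and a trigonometric polynomial symbol, the difference has bounded rank and norm. The general case follows by uniform approximation. With $N$ and then $q$ large enough, we therefore have for all large $n$

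$$\mathbb E\Delta_c(g(\Gamma)^{-1},S_1)\le2\eta^2,\qquad\tau(\Gamma g(\Gamma)^4)\le V_r(\mu)+2\eta .$$

By Markov's inequality, the average of the $\Delta_c$ terms in (4) is at most $\eta$ with probability at least $1-2\eta$. This event does not depend on the weights. On it, (3), (4) and (6) give
$$\mathcal V\ge V_r(\mu)-2\eta(1+\alpha_1+\alpha_1\sqrt K).$$
Taking $\eta$ small completes the proof. ∎

**[Proof of Theorem 2.4]** Write the autoregression so that the variables $\sum_{j=0}^q\rho_j\epsilon_{i-j}$ are independent $N(0,1)$ innovations. Then $\Gamma^{-1}=L^TL$, where the first $q$ rows of $L$ are fixed and the others are shifts of $(\rho_q,\dots,\rho_0)$. Rescaling the errors, we may take $\sum_j\rho_j^2=1$, so that $V_{GLS}=1$.

(a) Choose $\rho_j=\rho_0e^{-j/q}$ with $\rho_0>0$. All roots of $\sum_j\rho_jz^j$ have modulus $e^{1/q}>1$, so this defines a stationary autoregression. We have $\rho_0^2\le e^2/q$. The spectral density is at least $(\sum_j\rho_j)^{-2}$, so $\Gamma\succeq I/(q+1)$.

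Divide the indices into consecutive blocks of length
$$\ell=\big\lceil(8/r)\log\{8Bq(q+1)\}\big\rceil ,$$
with at most one shorter block. Let $E$ be the orthogonal projection that subtracts block means. A shifted row of $L$ has total variation at most $2\rho_0$. On each block, its squared distance from its mean is at most $\ell/4$ times its squared oscillation. Therefore
$$\tau(E\Gamma^{-1}E)=\|LE\|_\tau^2\le\ell\rho_0^2+o(1).$$
By Cauchy–Schwarz,

$$\tau(\bar WE)^2\le\mathcal V\,\{e^2\ell/q+o(1)\}.\tag{8}$$

Call a block *good* for tree $b$ if at least a fraction $r/2$ of it lies outside $S_b$. A vector $v$ supported on the in-bag part of a good block satisfies $v^TEv\ge(r/2)\|v\|^2$, again by Cauchy–Schwarz. Let $Z_b$ be the diagonal projection onto the other blocks. Then

$$\tau(W_bE)\ge\frac r2\{1-\tau(W_bZ_b)\}\ge\frac r2\Big\{1-\sqrt{\tau(W_b^2)\tau(Z_b)}\Big\}.\tag{9}$$

The Chernoff bound gives $\mathbb P\{\mathrm{Bin}(\ell,r)<r\ell/2\}\le e^{-r\ell/8}$. Hence, with probability tending to one, for all $b$,
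$$\tau(Z_b)\le2e^{-r\ell/8}\le\frac1{4Bq(q+1)}.$$

If $\mathcal V>q$, the claim holds for any $c\le\log2$. Otherwise, since $\tau(W_bW_{b'})\ge0$,
$$\frac1B\sum_b\tau(W_b^2)\le B\,\tau(\bar W^2)\le B(q+1)\mathcal V\le Bq(q+1).$$
Averaging (9) gives $\tau(\bar WE)\ge r/4$. Since $\ell\le C\log(2qB)$, inequality (8) proves (a).

(b) Let $D_b$ be diagonal, with $i$th entry one if $i>q$ and $\{i-q,\dots,i\}\subset S_b$, and zero otherwise. Then $W_b=L^TD_bL/\tau(L^TD_bL)$ is supported on $S_b$. Its denominator tends in probability to $s=(1-r)^{q+1}$. Since $L\Gamma L^T=I$,
$$\mathcal V=\frac1{B^2}\sum_{b,b'}\frac{\tau(L^TD_bD_{b'}L)}{\tau(L^TD_bL)\,\tau(L^TD_{b'}L)}\xrightarrow{p}\frac{Bs+B(B-1)s^2}{B^2s^2}.$$
This is the stated limit. ∎

**Lemma A.1** *Let $\beta$ be the vector of differences between the first $t-1$ leaf values and the last. Let $\Sigma$ be the covariance matrix of the first $t-1$ leaf indicators. Under Assumptions A–C, the forest estimate satisfies*
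$$\sqrt{n/\mathcal V}\,(\hat\beta-\beta)\xrightarrow{d}N(0,\Sigma^{-1}).$$

**[Proof of Lemma A.1]** Condition on the weights. Write $Y=\beta_0\mathbf 1+U\beta+\epsilon$, where $U$ holds the centered indicators. Its rows are i.i.d. and bounded. Profiling out $\beta_0$ replaces $W_b$ by
$$W_b^\circ=W_b-\frac{W_b\mathbf 1\mathbf 1^TW_b}{\mathbf 1^TW_b\mathbf 1},$$
with $W_b^\circ=W_b$ if the denominator is zero. We have $0\preceq W_b^\circ\preceq W_b$, and the difference has rank at most one. Hence $\max_b\|W_b-W_b^\circ\|_\tau\to0$.

The Hanson–Wright inequality and a union bound over $B\le n$ trees give $\max_b\|n^{-1}U^TW_b^\circ U-\Sigma\|\xrightarrow{p}0$. Also,
$$\hat\beta_b-\beta=(U^TW_b^\circ U)^{-1}U^TW_b^\circ\epsilon,$$
and $\mathbb E\|n^{-1/2}U^TM\epsilon\|^2\le C\|M\|_\tau^2$ for every fixed $M$. It follows that
$$\sqrt n(\hat\beta-\beta)=\Sigma^{-1}n^{-1/2}U^T\bar W\epsilon+o_p(1).$$

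Given $U$, the vector $n^{-1/2}U^T\bar W\epsilon$ is normal with covariance $n^{-1}U^T\bar W\Gamma\bar WU$. This matrix has mean $\mathcal V\Sigma$. Its entries have variance at most $Cn^{-2}\|\bar W\Gamma\bar W\|_F^2\le C'K\|\bar W\|^2/n\to0$. Since $\min J\le\mathcal V\le K\max J$, the result follows. ∎

**Lemma A.2** *There are a smooth positive function $g$ on $(0,\infty)$ and constants $\alpha_0\in\mathbb R$, $\alpha_1\ge0$ satisfying (2) and (3).*

**[Proof of Lemma A.2]** If $r\le r^*$, take $g^2=V_{GLS}/\gamma$, $\alpha_0=V_{GLS}$ and $\alpha_1=0$.

Suppose $r>r^*$. For real $a$, let $g_a(\gamma)$ be the unique positive solution of $\gamma g^2=a+1/g$. It is smooth in $(a,\gamma)$ by the implicit function theorem. Uniformly on $J$, we have $g_a/\sqrt a\to\gamma^{-1/2}$ as $a\to\infty$, and $|a|g_a\to1$ as $a\to-\infty$. The ratio $(\int g_a\,d\mu)^2/\int g_a^2\,d\mu$ thus has limits $r^*$ and $1$, and equals $r$ for some $a$.

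Rescale that $g_a$ so that $\int g^2d\mu=1$. Then (2) holds with $\alpha_1>0$ and $\int g\,d\mu=\sqrt r=c_\mu$. Multiplying the first identity in (2) by $g^2$ and integrating gives
$$v:=\int\gamma g^4d\mu=\alpha_0+\alpha_1\sqrt r .$$
For any feasible $w$, Cauchy–Schwarz gives $\int(w/g)\,d\mu\ge(\int\sqrt w\,d\mu)^2/\int g\,d\mu\ge\sqrt r$. Hence
$$\int\gamma w^2d\mu\ge2\int\gamma g^2w\,d\mu-v\ge2\alpha_0+2\alpha_1\sqrt r-v=v .$$
Since $g^2$ is feasible, $V_r(\mu)=v$. ∎

The next formula follows from the subordination theory of free convolution powers [5]. We include a proof of the form we need.

**Lemma A.3** *Let $\lambda$ have compact support with right endpoint $a$, and let $G(z)=\int(z-x)^{-1}d\lambda(x)$. The right endpoint of the support of $\lambda^{[r]}$ is*
$$y_0=\inf_{z>a}H(z),\qquad H(z)=z-\frac r{G(z)} .$$

**[Proof of Lemma A.3]** Let $y_0$ denote the endpoint and $G_r$ the Cauchy transform of $\lambda^{[r]}$. Put $\omega(y)=y+r/\{(1-r)G_r(y)\}$. For large $|y|$, the definition by $R$-transforms says that

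$$G(\omega(y))=(1-r)G_r(y).\tag{10}$$

The function $\omega$ maps the upper half-plane into itself, so (10) holds throughout that half-plane.

On $(y_0,\infty)$, $\omega$ is real analytic with $\omega'\ge1$. It maps this interval onto some $(z_0,\infty)$. By (10) and local inversion, $G$ continues analytically across $(z_0,\infty)$ with real values. Stieltjes inversion gives $a\le z_0$. Also $H(\omega(y))=y$ for $y>y_0$, so $\inf_{z>z_0}H(z)=y_0$. This finishes the case $z_0=a$.

If $z_0>a$, then $H(z_0)=y_0$ and $H'(z_0)\ge0$. If the derivative were positive, $G\circ H^{-1}/(1-r)$ would continue $G_r$ analytically across $y_0$ with real values. That is impossible at a point of the support, so $H'(z_0)=0$. The harmonic mean $1/G$ is concave on $(a,\infty)$. Thus $H$ is convex and is minimized at $z_0$. ∎

**Lemma A.4** *Fix $0<r<1$, $K_0\ge1$ and $\eta>0$. There are $K$ and $n_0$ such that the following holds for $n\ge n_0$. Every positive semidefinite $A$ with*
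$$\tau(A)=1,\qquad\|A\|\le K_0,\qquad\tau(A^{1/2})\ge\sqrt r+\eta$$
*is within $\|\cdot\|_\tau$-distance $\eta$ of the convex hull of*
$$\mathcal W_K=\{W\succeq0:\ \tau(W)=1,\ \|W\|\le K,\ W\text{ has at least }rn\text{ zero rows}\}.$$

**[Proof of Lemma A.4]** Suppose not. Then there are counterexamples along a sequence on which $n\to\infty$ and $K\to\infty$. Separation gives symmetric matrices $M$ with $\|M\|_\tau=1$ and

$$\tau(MW)<\tau(MA)-\eta\qquad\text{for all }W\in\mathcal W_K.\tag{11}$$

Put $k=\lceil rn\rceil$ and $j=\lceil n/K\rceil$, so that $j=o(n)$.

**Choosing an in-bag set.** This step follows [20]. Let $\chi_M$ be the characteristic polynomial of $M$, and let $M_{-i}$ omit row and column $i$. Then $\chi_M'=\sum_i\chi_{M_{-i}}$, and each summand interlaces $\chi_M$. By (F5), some $i$ satisfies
$$x_j\big(\chi_{M_{-i}}^{(k-1)}\big)\ge x_j\big(\chi_M^{(k)}\big).$$
Repeating this $k$ times gives a set $S$ of size $n-k$ such that the $j$th largest eigenvalue of $M_{SS}$ is at least $x_j(\chi_M^{(k)})$.

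Let $W$ be $n/j$ times the projection onto the top $j$ eigenvectors of $M_{SS}$, padded with zeros. It belongs to $\mathcal W_K$. Hence (11) implies

$$x_j\big(\chi_M^{(k)}\big)<\tau(MA)-\eta .\tag{12}$$

**Removing large eigenvalues.** Let $M$ have eigenvalues $y_i$ and orthonormal eigenvectors $v_i$. Put $a_i=v_i^TAv_i\in[0,K_0]$. Then
$$\frac1n\sum_ia_i=1,\qquad\frac1n\sum_ia_iy_i=\tau(MA),\qquad\frac1n\sum_i\sqrt{a_i}\ge\tau(A^{1/2}),$$
where the last inequality is Jensen's.

For a large constant $T$, let $I=\{i:|y_i|\le T\}$ and $p(z)=\prod_{i\in I}(z-y_i)$. At most $n/T^2$ indices are removed. Removing one root produces an interlacing polynomial, so repeated use of (F5) gives

$$x_j(p^{(k)})\le x_j\big(\chi_M^{(k)}\big).\tag{13}$$

Pass to a subsequence on which $\tau(MA)\to v$ and $n^{-1}\sum_{i\in I}\delta_{(y_i,a_i)}$ converges weakly to a measure $\sigma$. Here $|v|\le\sqrt{K_0}$, and $\sigma$ has total mass $\vartheta\ge1-T^{-2}$. The removed indices contribute at most $K_0/T^2$, $K_0/T$ and $\sqrt{K_0}/T^2$ in absolute value to the three averages above. We can therefore fix $T$, depending only on $r,K_0,\eta$, so that

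$$\vartheta>r,\qquad\Big(\int\sqrt a\,d\sigma\Big)^2\ge r\int a\,d\sigma>0,\qquad\bar y:=\frac{\int ay\,d\sigma}{\int a\,d\sigma}\ge v-\frac\eta2 .\tag{14}$$

**Locating the roots.** The root distribution of $p$ tends to $\lambda$, the normalized $y$-marginal of $\sigma$. By (F4), that of $p^{(k)}$ tends to $\lambda^{[r/\vartheta]}$. For $z$ to the right of the support of $\lambda$, Cauchy–Schwarz and (14) give

$$r\int a\,d\sigma\le\int\frac{d\sigma}{z-y}\int a\,(z-y)\,d\sigma=\vartheta\,G(z)\,(z-\bar y)\int a\,d\sigma .$$

Thus $z-(r/\vartheta)/G(z)\ge\bar y$ for every such $z$. By Lemma A.3, the right endpoint of the support of $\lambda^{[r/\vartheta]}$ is at least $\bar y$.

A positive limiting fraction of the roots of $p^{(k)}$ therefore exceeds $v-3\eta/4$. Since $j=o(n)$, eventually $x_j(p^{(k)})>v-3\eta/4$. This contradicts (12) and (13). ∎
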